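# Hyperspectral Unmixing Without Pixel Purity: Five or More Endmembers Are Identifiable When the Abundances Are Normalized Independent Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convex-geometry methods for hyperspectral unmixing, such as the minimum-volume enclosing simplex (MVES), are exact only if the data reach the boundary of the endmember simplex. Independent component analysis needs no such condition, but it conflicts with the requirement that abundances sum to one. In this paper, we consider abundances obtained by dividing independent, nonnegative, nonconstant random amounts by their sum. We prove that, within this model, the distribution of a pixel determines any $N\ge5$ affinely independent endmembers up to their order. The distributions of the amounts are unknown and arbitrary, no pixel has to be near the boundary, and Gaussian noise of unknown covariance is allowed. Two further results concern amounts bounded away from zero and infinity, for which MVES always fails. For $N\ge5$ and $L$ noise-free pixels, an explicit criterion estimates the endmembers with error $O(1/\sqrt L)$. Moreover, three spectral bands identify any $N\ge4$ endmembers in general position, none of which is a mixture of the others. The general theorem for $N=3,4$, and an algorithm polynomial in $N$, remain open.**

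***Index Terms*—Convex analysis, highly mixed data, hyperspectral unmixing, identifiability, independent component analysis.**

## I. Introduction

A hyperspectral pixel usually covers several materials, and its spectrum is modeled as a convex combination of their signatures. *Unmixing* asks for these signatures (endmembers) and their weights (abundances), given the pixels alone. The first question is when the data admit only one answer.

The best-understood conditions come from convex geometry. Chan, Chi, Huang, and Ma [1], aiming at highly mixed data, developed Craig's criterion [2] into the minimum-volume enclosing simplex (MVES) algorithm. They proved that the criterion is exact when pure pixels exist. It is now known to be exact for sufficiently scattered abundances [3], [4], and stable under a stronger form of that condition [5]. However, for $N\ge3$ endmembers it cannot identify them unless some abundance vector has norm above $1/\sqrt{N-1}$ [3]. Facet-based methods [6] replace the scattering condition, but they still need pixels on the boundary of the simplex.

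When no pixel is near the boundary, a different kind of assumption is needed. The classical nonparametric choice is independence, which makes independent component analysis (ICA) identifiable [7]. Abundances that sum to one cannot be independent [8], and [1] cites this dependence as an obstacle to ICA. Statistical unmixing has instead used special families, such as Dirichlet mixtures [9]. Recovery guarantees are known for uniform abundances [10], [11], Dirichlet abundances [12], and normalized infinitely divisible variables with proportional Lévy exponents [13].

Each of the last three families is obtained by dividing independent variables by their sum. In this paper, we show that this property alone is enough.

1. For $N\ge5$ affinely independent endmembers, the model is identifiable whatever the distributions of the nonnegative, nonconstant variables may be (Theorem 1). No density, moment, or purity condition is imposed. The scale ambiguity of ICA also disappears.
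2. If the variables are bounded away from zero and infinity and $N\ge5$, noise-free pixels determine the endmembers at the parametric rate (Theorem 2).
3. For such bounded variables, the endmembers are the vanishing points of the data convex hull. Under a general-position condition, this remains true with more endmembers than bands (Theorem 3).

We should mention the closest ideas. Normalizing a positive vector is the closure operation of compositional data analysis [14]. Kotlarski [15] showed that ratios of independent variables can determine their distributions, but there the coordinates are known. Anderson, Goyal, and Rademacher [10] undo the normalization of uniform abundances with a gamma multiplier and then apply ICA; that device is specific to the gamma family. The use of convex hulls for bounded sources comes from bounded component analysis [16]. Our criterion is modeled on characteristic-function contrasts for ICA [17].

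Section II states the problem, and Section III prepares the tools. Section IV proves identifiability. Section V treats highly mixed data, Section VI discusses the limits of the results, and Section VII concludes. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathbf 1$, $\mathbf e_i$ | All-one vector, $i$th unit vector |
| $\mathbf v_I$ | Subvector with indices in $I$ |
| $\operatorname{dir}(\mathbf v)$ | $\mathbf v/\lVert\mathbf v\rVert_1$, with $\operatorname{dir}(\mathbf 0)=\mathbf 0$ |
| $\overset{d}{=}$ | Equality in distribution |
| $\bar{\mathbf A}$ | $\mathbf A$ with a row of ones appended |
| $\boldsymbol\Pi$ | Permutation matrix |

A matrix is *monomial* if each row and each column has exactly one nonzero entry. We set $0/0=0$.

## II. Problem Statement and Assumptions

The pixels are independent copies of

$$\mathbf x=\mathbf A\mathbf s+\boldsymbol\xi,\qquad \mathbf s=\frac{\mathbf z}{\mathbf 1^T\mathbf z}.\tag{1}$$

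Here $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N}$ contains the endmembers, $z_i$ is the amount of material $i$, and $\boldsymbol\xi$ is noise. The number $N$, the matrix $\mathbf A$, and all distributions are unknown. We assume the following.

**A1)** (Independent amounts) The variables $z_1,\dots,z_N$ are independent, nonnegative, and nonconstant, and $\mathbf 1^T\mathbf z>0$ almost surely.

**A2)** The endmembers are affinely independent.

**A3)** The noise is independent of $\mathbf z$ and zero-mean Gaussian, with an arbitrary, possibly zero, covariance.

Let $\ell_i<u_i\le\infty$ be the essential infimum and supremum of $z_i$. Section V also uses the next condition.

**A4)** (Highly mixed data) For all $i$, $\ell_i>0$ and $u_i<\infty$.

Under A4), every abundance is bounded away from zero. The true simplex can then be shrunk without losing any noise-free pixel, so MVES fails for every sample size. If all the amounts are close to one, the purity $\|\mathbf s\|$ of every pixel is arbitrarily close to its minimum $1/\sqrt N$.

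## III. Some Basic Concepts

Throughout this section, $\mathbf z$ satisfies A1).

### A. Data Cone

The closed convex hull of the support of $\mathbf z$ is the possibly unbounded box $Q=\prod_i[\ell_i,u_i]$. The *data cone* $\mathcal K$ is the closed convex cone generated by $Q$. It is full-dimensional and is determined by the distribution of $\operatorname{dir}(\mathbf z)$.

Call an ordered pair $(i,j)$ *binding* if $i\ne j$, $u_i<\infty$, and $\ell_j>0$. Let $\mathcal U$ and $\mathcal L$ be the sets of first and second indices of binding pairs. Every $(i,j)\in\mathcal U\times\mathcal L$ with $i\neq j$ is then binding. Put $\mathcal D=\mathcal U\cup\mathcal L$, and let $\mathcal F$ be its complement. Note that $|\mathcal D|\ne1$.

**Lemma 1 (Facets):**

(a) The cone $\mathcal K$ is defined by

$$f_{ij}(\mathbf z):=\frac{z_j}{\ell_j}-\frac{z_i}{u_i}\ge0\quad((i,j)\text{ binding}),\qquad z_k\ge0\quad(k\notin\mathcal L),\tag{2}$$

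and each inequality defines a facet. Moreover, $\mathbf e_i\in\mathcal K$ if and only if $i\notin\mathcal U$.

(b) The cone is simplicial, with facet forms $w_1,\dots,w_N$, in the following cases.

- *Orthant:* $\mathcal D=\emptyset$, and $w_k=z_k$ for all $k$.
- *Star:* $\mathcal U=\{c\}$. Here $w_c=z_c$ and $w_k=z_k-\gamma_kz_c$ for $k\ne c$, with $\gamma_k>0$ on $\mathcal L$ and $\gamma_k=0$ on $\mathcal F$.
- *Wedge:* $\mathcal U=\mathcal L=\{i,j\}$. Here $w_i=z_i-\gamma_iz_j$ and $w_j=z_j-\gamma_jz_i$ with $\gamma_i,\gamma_j>0$, and $w_k=z_k$ otherwise.

(c) In all other cases $\mathcal K$ is not simplicial. The facet forms that occur in no linear relation among facet forms are then exactly the $z_k$, $k\in\mathcal F$. The remaining ones span the forms in $\mathbf z_{\mathcal D}$.

*Proof:* (a) A positive vector has a positive multiple in $Q$ if and only if $\max_i z_i/u_i\le\min_j z_j/\ell_j$. Taking closures gives $\mathcal K=\{\mathbf z\succeq\mathbf 0:\text{all }f_{ij}\ge0\}$, which proves the claim about $\mathbf e_i$.

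For $j\in\mathcal L$, the constraint $z_j\ge0$ is redundant. Indeed, following binding pairs backward from $j$ leads either to an index outside $\mathcal L$, or to two indices $i,i'\in\mathcal U\cap\mathcal L$. In the latter case $f_{ii'},f_{i'i}\ge0$ imply $z_i,z_{i'}\ge0$.

Finally, set $z_i=u_i$ and $z_j=\ell_j$, or set $z_k=0$, and put the other coordinates strictly inside their intervals. Exactly one inequality of (2) is then tight, so it defines a facet.

(b) This is read off from (2).

(c) We have $|\mathcal U|\ge3$, or else $|\mathcal U|=2$ and $\mathcal L\not\subseteq\mathcal U$. For distinct $i,i'\in\mathcal U$, exactly two facet forms involve only $z_i,z_{i'}$. For $j\in\mathcal L\setminus\{i,i'\}$, these two, together with $f_{ij}$ and $f_{i'j}$, are four forms in a three-dimensional space. Any three facet forms of a full-dimensional cone are linearly independent, so the resulting relation involves all four.

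In the present cases, every facet form other than the $z_k$, $k\in\mathcal F$, belongs to such a quadruple. Each of those $z_k$ is the only facet form involving its variable. ■

### B. Vanishing Lines

A three-dimensional face of a cone is *quadrilateral* if it has four sides. The planes spanned by two opposite sides meet in a *vanishing line*, so each such face has two of them. In a cross section of the cone, these are the vanishing points of a perspective drawing.

**Lemma 2 (Vanishing Lines):** Let $N\ge4$ and $\mathcal F=\emptyset$. Let $\mathcal V$ be the set of lines that are vanishing lines of at least two quadrilateral faces of $\mathcal K$. Then $\mathcal V\subseteq\{\mathbb R\mathbf e_k:k\in\mathcal U\}$, with equality if $|\mathcal U|\ge3$.

*Proof:* The facet $f_{ij}=0$ consists of the vectors with

$$z_i=tu_i,\quad z_j=t\ell_j,\quad t\ell_k\le z_k\le tu_k\ \ (k\ne i,j),\quad t\ge0,$$

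where infinite upper bounds are omitted. It is the product of an orthant and the cone over a box with coordinates $\mathcal U\setminus\{i,j\}$. Its quadrilateral faces correspond to the two-dimensional faces of this box. The one with free coordinates $k,m$ has vanishing lines $\mathbb R\mathbf e_k$ and $\mathbb R\mathbf e_m$.

A three-dimensional face contained in no such facet has the form $\mathcal K\cap\{z_k=0:k\notin T\}$, with $|T|=3$ and $\mathcal L\subseteq T$. It remains to examine lines shared by two faces of this kind, which requires $|\mathcal L|\le2$.

If $\mathcal L=\{j\}$, the face is the cone over a rectangle, with vanishing lines $\mathbb R\mathbf e_i$, $i\in T\setminus\{j\}\subseteq\mathcal U$.

If $\mathcal L=\{j,k\}$ and $T=\{i,j,k\}$, the face has four sides only when exactly one of $j,k$, say $j$, lies in $\mathcal U$. The opposite sides $z_i=0$ and $f_{ik}=0$ give the line $\mathbb R\mathbf e_j$. The sides $f_{ij}=0$ and $f_{jk}=0$ give a line with $z_i\neq0$, which no other choice of $T$ can share. This proves the inclusion.

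Now let $|\mathcal U|\ge3$ and $k\in\mathcal U$. Choose $j\in\mathcal L\setminus\{k\}$, outside $\mathcal U$ if possible. If that is impossible, $\mathcal U$ contains all $N$ indices. Either way there are distinct $i,i'\in\mathcal U\setminus\{j,k\}$. The facets $f_{ij}=0$ and $f_{i'j}=0$ contain quadrilateral faces with free coordinates $\{k,i'\}$ and $\{k,i\}$, respectively. Hence $\mathbb R\mathbf e_k\in\mathcal V$. ■

### C. Dependence of Directions

An *admissible pair* consists of two linearly independent linear forms that are nonnegative on $Q$.

**Lemma 3 (Dependence):**

(a) Let $\varphi,\psi$ be bounded measurable functions on $Q$ that are monotone in the same direction in every variable they share. Suppose that, for one shared variable $z_h$, each function is strictly monotone in $z_h$ with positive probability over the other variables. Then $\operatorname{cov}(\varphi(\mathbf z),\psi(\mathbf z))>0$.

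(b) If admissible pairs $(p_1,p_2)$ and $(q_1,q_2)$ share exactly one variable, then $\operatorname{dir}(p_1,p_2)$ and $\operatorname{dir}(q_1,q_2)$ are dependent.

*Proof:* (a) Average out the variables that are not shared. Bounded nondecreasing functions of independent variables have nonnegative covariance [18]. Applying this conditionally on $z_h$, with some coordinates reversed, gives

$$\operatorname{cov}(\varphi,\psi)\ge\operatorname{cov}\big(E[\varphi\mid z_h],E[\psi\mid z_h]\big).$$

The two conditional means are strictly monotone in the same direction, and $z_h$ is nonconstant. The right side is therefore positive.

(b) Suppose that the shared variable $z_h$ occurs in $p_1$. Choose a nonzero combination $p_0$ of $p_1,p_2$ in which it does not occur. Then $\varphi=|p_0|/(|p_0|+p_1)$ is a function of $\operatorname{dir}(p_1,p_2)$. It is monotone in $z_h$, strictly when $p_0\ne0$, and this event has positive probability. Construct $\psi$ from the other pair in the same way, change its sign if necessary, and apply (a). ■

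## IV. Endmember Identifiability

**Theorem 1 (Endmember Identifiability):** Consider two models of the form (1) that satisfy A1)–A3), with $N\ge5$ and $N'$ endmembers. If their pixels have the same distribution, then $N'=N$ and $\mathbf A=\mathbf A'\boldsymbol\Pi$ for some $\boldsymbol\Pi$. Moreover, $\boldsymbol\Pi\mathbf s\overset d=\mathbf s'$, and the noise covariances are equal.

The theorem rests on the following counterpart, for directions, of the uniqueness theorem of ICA.

**Proposition 1:** Let $N\ge5$, let $\mathbf z,\mathbf z'\in\mathbb R^N$ satisfy A1), and let $\boldsymbol\Theta$ be invertible. If $\operatorname{dir}(\boldsymbol\Theta\mathbf z)\overset d=\operatorname{dir}(\mathbf z')$, then $\boldsymbol\Theta$ is monomial.

*Proof of Theorem 1:* Since $\mathbf A\mathbf s$ is bounded,

$$\lim_{t\to\infty}t^{-2}\log Ee^{t\mathbf v^T\mathbf x}=\tfrac12\mathbf v^T\operatorname{cov}(\boldsymbol\xi)\mathbf v\quad\text{for all }\mathbf v.$$

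The noise covariances thus agree, and dividing moment generating functions gives $\mathbf A\mathbf s\overset d=\mathbf A'\mathbf s'$. The affine hull of the common support is that of either set of endmembers. Hence $N'=N$ and $\mathbf A=\mathbf A'\boldsymbol\Theta$, where $\boldsymbol\Theta$ is invertible, $\mathbf 1^T\boldsymbol\Theta=\mathbf 1^T$, and $\boldsymbol\Theta\mathbf s\overset d=\mathbf s'$. By Proposition 1, $\boldsymbol\Theta$ is monomial. Its columns sum to one, so it is a permutation matrix. ■

We now work under the hypotheses of Proposition 1. Primes denote the objects associated with $\mathbf z'$, and $\theta_a$ is the $a$th row of $\boldsymbol\Theta$, viewed as a form in $\mathbf z$. We may exchange the two models, and permute or positively rescale the coordinates of either. Two properties follow at once.

**P1)** $\boldsymbol\Theta\mathcal K=\mathcal K'$. In particular, every $\theta_a$ is nonnegative on $Q$.

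**P2)** For disjoint sets of rows $I,J$, the directions $\operatorname{dir}((\boldsymbol\Theta\mathbf z)_I)$ and $\operatorname{dir}((\boldsymbol\Theta\mathbf z)_J)$ are independent.

Together with Lemma 3(b), P2) gives a third.

**P3)** Admissible pairs drawn from the spans of disjoint sets of rows never share exactly one variable.

### A. Two Reductions

**Lemma 4 (Completion):** The matrix $\boldsymbol\Theta$ is monomial if either

(a) all its columns, except possibly one, have a single nonzero entry; or

(b) it maps the lines $\mathbb R\mathbf e_i$, $i\in\mathcal U$, onto the lines $\mathbb R\mathbf e_a$, $a\in\mathcal U'$.

*Proof:* (a) Let $c$ be the exceptional column. After permuting rows, $\theta_c$ is a multiple of $z_c$, and $\theta_k=d_kz_k+\gamma_kz_c$ for $k\ne c$. If $\gamma_k\neq0$, choose two further indices $j,m$. The pairs $(\theta_k,\theta_j)$ and $(\theta_c,\theta_m)$ share exactly $z_c$, contrary to P3).

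(b) Relabel so that $\mathcal U'=\mathcal U$ and column $i$ is a multiple of $\mathbf e_i$ for $i\in\mathcal U$. By Lemma 1(a), both cones project onto the whole orthant in the coordinates outside $\mathcal U$. The block of $\boldsymbol\Theta$ on these coordinates preserves that orthant, so it is monomial, and we may take it to be diagonal.

For $j\notin\mathcal U$, the vector $\mathbf v=\boldsymbol\Theta^{-1}\mathbf e_j$ spans an extreme ray of $\mathcal K$. It has $v_j>0$ and $v_k=0$ for $k\notin\mathcal U\cup\{j\}$. There are two ways to conclude that $\mathbf v=v_j\mathbf e_j$.

- If $j\in\mathcal F$, both $v_j\mathbf e_j$ and $\mathbf v-v_j\mathbf e_j$ lie in $\mathcal K$, and $\mathbf v$ is extreme.
- If some $k\in\mathcal L\setminus\mathcal U$ differs from $j$, then $f_{ik}(\mathbf v)\ge0$ forces $v_i=0$ for all $i\in\mathcal U$.

At most one $j$ escapes both arguments, so (a) applies. ■

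**Lemma 5 (Splitting):** Suppose that $\mathcal D=\mathcal D'$ and that $\mathcal D,\mathcal F$ are nonempty. Suppose also that $\theta_k$ is a multiple of $z_k$ for $k\in\mathcal F$, and that the rows in $\mathcal D$ involve only $\mathbf z_{\mathcal D}$. Then $\boldsymbol\Theta$ is monomial.

*Proof:* Fix $k\in\mathcal F$. Let $\mathbf y=\mathbf z_{\mathcal D}$ and $r=z_k$, and let $\mathbf y',r'$ be the corresponding parts of $\boldsymbol\Theta^{-1}\mathbf z'$. In each model the two parts are independent. Condition on $r>0$ and $r'>0$, which leaves the distributions of $\mathbf y,\mathbf y'$ unchanged. Then $\mathbf y/r\overset d=\mathbf y'/r'$.

Both $\mathbf y$ and $\mathbf y'$ lie in the projection $\mathcal K_0$ of $\mathcal K$ on $\mathcal D$. Since $\mathcal L$ and $\mathcal L'$ are nonempty, the sums $\sigma=\mathbf 1^T\mathbf y$ and $\sigma'=\mathbf 1^T\mathbf y'$ are bounded away from zero.

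Fix $t>0$ and a form $p$ in the interior of the dual cone $\mathcal K_0^*$. The variables $\varphi=(p(\mathbf y)/\sigma)^{-t}$ and $\varphi'=(p(\mathbf y')/\sigma')^{-t}$ are bounded. For imaginary $\zeta$,

$$E[\varphi\sigma^{-\zeta}]\,E[r^\zeta]=E[\varphi'\sigma'^{-\zeta}]\,E[r'^\zeta],$$

and the same holds without $\varphi,\varphi'$. Near $\zeta=0$ the factors involving $r,r'$ are nonzero, so

$$E[\varphi\sigma^{-\zeta}]\,E[\sigma'^{-\zeta}]=E[\varphi'\sigma'^{-\zeta}]\,E[\sigma^{-\zeta}].\tag{3}$$

Both sides are holomorphic on $\operatorname{Re}\zeta>0$ and continuous on its closure. They agree on a boundary segment, so by Schwarz reflection they agree throughout. Setting $\zeta=t$ gives

$$E[p(\mathbf y)^{-t}]\,E[\sigma'^{-t}]=E[p(\mathbf y')^{-t}]\,E[\sigma^{-t}].$$

Take $t$th roots and let $t\to\infty$. For a constant $\kappa>0$ that does not depend on $p$,

$$\operatorname{ess\,inf}p(\mathbf y)=\kappa\operatorname{ess\,inf}p(\mathbf y').\tag{4}$$

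The left side equals $\sum_i\min(p_i\ell_i,p_iu_i)$. By Lemma 1(a), the hyperplane $p_i=0$ meets the interior of $\mathcal K_0^*$ exactly when $i\in\mathcal U$. The left side therefore fails to be differentiable precisely on the hyperplanes $p(\mathbf e_i)=0$, $i\in\mathcal U$. For the right side, the hyperplanes are $p(\boldsymbol\Theta^{-1}\mathbf e_a)=0$, $a\in\mathcal U'$. The two families coincide, and Lemma 4(b) applies. ■

### B. Proof of Proposition 1

*Case 1: $\mathcal K$ is simplicial.* Label both models by the common facet forms $w_1,\dots,w_N$, as in Lemma 1(b). We claim that, for disjoint two-element sets $I,J$,

$$\operatorname{dir}(\mathbf w_I)\text{ and }\operatorname{dir}(\mathbf w_J)\text{ are dependent}\iff I\text{ and }J\text{ both meet }\mathcal D.\tag{5}$$

If one set misses $\mathcal D$, the two pairs share no variable. If both meet $\mathcal D$ in a star, they share exactly the center, and Lemma 3(b) applies. In a wedge, with $I=\{i,k\}$ and $J=\{j,m\}$, apply Lemma 3(a) to $z_k/(z_k+w_i)$ and $-z_m/(z_m+w_j)$. This proves (5). Its left side is the same in both models, so (5) also holds for $\mathcal D'$.

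If $\mathcal D=\emptyset$, then (5) gives $\mathcal D'=\emptyset$, and $\boldsymbol\Theta$ is diagonal.

Suppose that $|\mathcal D|=2$, and that some $a\in\mathcal D'\setminus\mathcal D$ exists. For each $b\notin\mathcal D\cup\{a\}$, applying (5) in both models with $I=\{a,b\}$ gives $\mathcal D'\subseteq\{a,b\}$. Since $N\ge5$, there are two choices of $b$, which forces the impossible conclusion $|\mathcal D'|=1$. Hence $\mathcal D'\subseteq\mathcal D$. As $\mathcal D'$ is nonempty, $\mathcal D'=\mathcal D$, and Lemma 5 applies.

By symmetry, it remains to treat $|\mathcal D|,|\mathcal D'|\ge3$. Both models are then stars, with centers $c,c'$, so that

$$\theta_{c'}=w_{c'},\qquad\theta_k=w_k+\gamma'_kw_{c'}\quad(k\neq c').$$

If $c=c'$, Lemma 4(a) applies. Otherwise choose $k\in\mathcal D'\setminus\{c,c'\}$ and two further indices $j,m$. The pair $(\theta_k,\theta_j)$ involves $z_{c'}$ but not $z_m$. The span of the rows $c,c',m$ contains the pair $(z_{c'},z_m)$. This contradicts P3).

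*Case 2: $\mathcal K$ is not simplicial, and $\mathcal F$ or $\mathcal F'$ is nonempty.* By Lemma 1(c), the cone determines the forms $z_k$, $k\in\mathcal F$, up to scale, and also the span of the other coordinates. After relabeling, Lemma 5 applies.

*Case 3: $\mathcal F=\mathcal F'=\emptyset$, and $|\mathcal U|\ge3$ or $|\mathcal U'|\ge3$.* The set $\mathcal V$ of Lemma 2 depends only on the cone and contains at least three lines. Thus both $\mathcal U$ and $\mathcal U'$ have at least three elements, and equality holds in Lemma 2 for both models. Lemma 4(b) applies.

*Case 4: $\mathcal F=\mathcal F'=\emptyset$ and $|\mathcal U|=|\mathcal U'|=2$.* Normalize both models so that $\mathcal U=\{1,2\}$, $u_1=u_2=1$, and $\ell_j=1$ for $j\ge3$. The facet forms fall into $N-1$ couples:

$$C_0=\{z_1-\ell_1z_2,\ z_2-\ell_2z_1\},\qquad C_j=\{z_j-z_1,\ z_j-z_2\}\quad(j\ge3).$$

Each couple spans a plane containing $z_2-z_1$. Modulo this form, the planes become linearly independent lines, and no facet form becomes zero. Hence a linear relation among facet forms involves both members of a couple or neither. Also, any two couples satisfy a relation.

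It follows that the cone determines the couples, and also the line in which their planes meet. Exchanging rows 1 and 2 if necessary, we obtain

$$\theta_2-\theta_1=\kappa(z_2-z_1),\qquad\kappa>0.$$

After relabeling, $\theta_1,\theta_2$ span the plane of $C_0$ or of $C_3$, and for $j\ge4$ the couple $\{\theta_j-\theta_1,\theta_j-\theta_2\}$ is $C_j$ up to positive factors. In both situations, rows $1,2,3$ span the forms in $z_1,z_2,z_3$. Comparing coefficients gives

$$\theta_j=\kappa z_j+g\quad(j\ge4),\qquad g:=\theta_1-\kappa z_1.\tag{6}$$

Suppose that the plane is that of $C_0$. Then (6) also holds for $j=3$, and $g$ involves only $z_1,z_2$. If $z_h$ occurred in $g$, the pairs $(\theta_4,\theta_5)$ and $(z_h,z_3)$ would violate P3). So $g=0$ and $\boldsymbol\Theta=\kappa\mathbf I$.

Suppose instead that the plane is that of $C_3$. Since $\theta_1$ is a nonnegative combination of $\theta_1-\ell_1'\theta_2$ and $\theta_2-\ell_2'\theta_1$, it is a nonzero nonnegative combination of $z_3-z_1$ and $z_3-z_2$. Thus $g$ has a positive coefficient on $z_3$ and a negative one on $z_1$. Consider

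$$\varphi=\frac{|\theta_4-\theta_5|}{|\theta_4-\theta_5|+\theta_4},\qquad\psi=\frac{z_1}{z_1+z_3}.$$

By (6), both are nondecreasing in $z_1$ and nonincreasing in $z_3$, which are their shared variables. Both are strictly increasing in $z_1$ when $z_4\ne z_5$. Lemma 3(a) shows that they are dependent, contrary to P2).

By Lemma 1, the four cases are exhaustive. ■

## V. Highly Mixed Data

Under A4), independence of ratios is by itself enough to single out the endmembers.

**Lemma 6 (Independent Ratios):** Assume A1), A4), and $N\ge4$. Let $\boldsymbol\Theta$ be invertible, with rows positive on $Q$. If $\theta_a/\theta_b$ and $\theta_c/\theta_d$ are independent for all distinct $a,b,c,d$, then $\boldsymbol\Theta$ is monomial.

*Proof:* Let $0<\rho_-<\rho_+$ be the extreme values of $\theta_a/\theta_b$ on the support of $\mathbf z$. The forms

$$p^+=\rho_+\theta_b-\theta_a,\qquad p^-=\theta_a-\rho_-\theta_b$$

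have minimum zero on $Q$, and $\theta_a,\theta_b$ are strictly positive combinations of them. At a zero of $p^\pm$ in $Q$, we have $z_i=\ell_i$ if $p_i^\pm>0$ and $z_i=u_i$ if $p_i^\pm<0$. Define $q^\pm$ in the same way from $(c,d)$.

By independence and compactness, each of $p^\pm$ has a common zero in $Q$ with each of $q^\pm$. Suppose that $z_i$ occurs in both pairs of rows. Then its four coefficients in $p^\pm,q^\pm$ are all nonnegative or all nonpositive. Its coefficients in the four rows are therefore nonzero and of that sign.

Let $S$ be the set of columns with at least two nonzero entries. For $i\in S$, put two such rows in different pairs and vary the other rows. We find that all entries of column $i$ are nonzero and have one sign $\epsilon_i$. Consequently $\epsilon_ip_i^\pm\ge0$ for every pair of rows.

The columns outside $S$ occupy distinct rows, so $|S|$ rows involve only $\mathbf z_S$. If $|S|\ge2$, let $a,b$ be two of them. Both $p^+$ and $p^-$ attain their minimum, zero, when $z_i=\ell_i$ for $\epsilon_i>0$ and $z_i=u_i$ for $\epsilon_i<0$. Then $\theta_a$ vanishes at a point of $Q$, a contradiction.

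Hence $|S|\le1$. The proof of Lemma 4(a) now applies, since it uses only $N\ge4$ and the independence of two pairs of rows. ■

### A. An Unmixing Criterion

Consider noise-free pixels. The affine set fitting of [1] is exact once the pixels span the affine hull, so we take $M=N-1$. For a known $\lambda\in(0,1)$, let $\mathcal B$ be the set of matrices $\mathbf B\in\mathbb R^{M\times N}$ with $\|\bar{\mathbf B}\|,\|\bar{\mathbf B}^{-1}\|\le1/\lambda$. Let $\mathcal C_\lambda$ be the class of noise-free models satisfying A1) and

$$\mathbf A\in\mathcal B,\qquad\lambda\le z_i\le1/\lambda,\qquad\operatorname{var}(z_i)\ge\lambda.$$

Every noise-free model satisfying A1), A2), and A4) lies in some $\mathcal C_\lambda$. With $\eta=\lambda^2/(2N)$, all its abundances are at least $2\eta$.

Let $\Omega$ consist of the pairs $(\boldsymbol\omega,\boldsymbol\nu)$ of vectors in $[-1,1]^N$ that have disjoint supports and each sum to zero. The criterion is given in Table I, where $\langle\cdot\rangle$ denotes the average over the $L$ pixels.

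**TABLE I. The Ratio-Independence Criterion**

| Step | Operation |
|---|---|
| 1 | For a candidate $\mathbf B\in\mathcal B$, compute the abundances $\mathbf y=\bar{\mathbf B}^{-1}\bar{\mathbf x}$ of each pixel. |
| 2 | Form the moments $m(\boldsymbol\omega)=\langle\prod_a\max(y_a,\eta)^{\omega_a}\rangle$. |
| 3 | Set $\Gamma_L(\mathbf B)=\sum_a\langle(\eta-y_a)_+\rangle+\max_\Omega\lvert m(\boldsymbol\omega+\boldsymbol\nu)-m(\boldsymbol\omega)m(\boldsymbol\nu)\rvert$. |
| 4 | Return a minimizer $\widehat{\mathbf A}$ of $\Gamma_L$ over $\mathcal B$. |

**Theorem 2 (Parametric Rate):** For $N\ge5$, there is a constant $C=C(N,\lambda)$ such that, for every model in $\mathcal C_\lambda$,

$$E\min_{\boldsymbol\Pi}\|\widehat{\mathbf A}\boldsymbol\Pi-\mathbf A\|\le C/\sqrt L .$$

*Proof:* Let $\Gamma$ be the criterion with expectations in place of averages. It depends on $\mathbf A$ and $\mathbf B$ only through $\boldsymbol\Theta=\bar{\mathbf B}^{-1}\bar{\mathbf A}$, whose columns sum to one, and it vanishes at $\boldsymbol\Theta=\mathbf I$.

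The averaged functions are uniformly bounded and Lipschitz in a parameter that ranges over a compact finite-dimensional set. For such classes, the expected uniform deviation of averages is $O(1/\sqrt L)$ [19, Example 19.7 and Corollary 19.35]. Hence $E\,\Gamma(\widehat{\mathbf A})\le2E\sup|\Gamma_L-\Gamma|=O(1/\sqrt L)$. It suffices to prove that, for some $c=c(N,\lambda)>0$,

$$\Gamma\ge c\min_{\boldsymbol\Pi}\|\boldsymbol\Theta-\boldsymbol\Pi\|.\tag{7}$$

Suppose that (7) fails with $c=1/n$ for a sequence of models and matrices $\boldsymbol\Theta_n$. Along a subsequence, the distributions of $\mathbf z$ converge weakly within the class, and $\boldsymbol\Theta_n$ converges to an invertible $\boldsymbol\Theta$. By continuity, $\Gamma=0$ in the limit.

The first term of $\Gamma$ then shows that the rows of $\boldsymbol\Theta$ are positive on $Q$ and that no clipping occurs. The second shows that the joint moment generating function of $\log(\theta_a/\theta_b)$ and $\log(\theta_c/\theta_d)$ factors near zero. By Lemma 6, $\boldsymbol\Theta$ is a permutation matrix, say $\mathbf I$.

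Write $\boldsymbol\Theta_n=\mathbf I+\varepsilon_n\mathbf G_n$, with $\varepsilon_n\to0$ positive and $\|\mathbf G_n\|=1$. We may assume $\mathbf G_n\to\mathbf G$. Near $\mathbf I$, clipping is inactive, and the differences $m(\boldsymbol\omega+\boldsymbol\nu)-m(\boldsymbol\omega)m(\boldsymbol\nu)$ have uniformly bounded second derivatives. They vanish at $\mathbf I$ and are $o(\varepsilon_n)$ at $\boldsymbol\Theta_n$. In the limiting model, their derivatives at $\mathbf I$ in the direction $\mathbf G$ therefore vanish.

To compute these derivatives, put

$$\beta_i(t)=\frac{Ez_i^{t+1}}{Ez_i^t},\qquad\tilde\beta_i(t)=\beta_i(t)-\beta_i(0),\qquad\alpha_i(t)=\frac{t}{\beta_i(t-1)}.$$

The function $\beta_i$ increases strictly from $\ell_i$ to $u_i$. Since $\mathbf 1^T\boldsymbol\omega=0$, the normalization in (1) cancels, and the derivative of $\log m(\boldsymbol\omega)$ is

$$\sum_iG_{ii}\omega_i+\sum_{i\ne j}G_{ij}\alpha_i(\omega_i)\beta_j(\omega_j).$$

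For $\boldsymbol\omega,\boldsymbol\nu$ supported on disjoint sets $I,J$, we obtain

$$\sum_{i\in I}\sum_{j\in J}\big[G_{ij}\alpha_i(\omega_i)\tilde\beta_j(\nu_j)+G_{ji}\alpha_j(\nu_j)\tilde\beta_i(\omega_i)\big]=0.\tag{8}$$

By analyticity, (8) holds for all real zero-sum vectors with these supports.

Take $I=\{a,b\}$, $J=\{h,j,k\}$, and $\boldsymbol\omega=t(\mathbf e_a-\mathbf e_b)$. Put $X_i=\sum_{r\in J}G_{ir}\tilde\beta_r(\nu_r)$. Dividing (8) by $t$ and letting $t\to\pm\infty$ gives

$$X_a/u_a=X_b/\ell_b,\qquad X_a/\ell_a=X_b/u_b.$$

Since $\ell_a\ell_b<u_au_b$, it follows that $X_a=0$. That is,

$$G_{ah}\tilde\beta_h(t)+G_{aj}\tilde\beta_j(t')+G_{ak}\tilde\beta_k(-t-t')=0\quad\text{for all }t,t'.$$

Setting $t=0$ and $t'=0$ in turn shows that $G_{ak}\tilde\beta_k$ is additive. It is also bounded, so $G_{ak}=0$. Thus $\mathbf G$ is diagonal. Its columns sum to zero, so $\mathbf G=\mathbf 0$, contrary to $\|\mathbf G\|=1$. ■

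Grids of mesh $1/\sqrt L$ on $\mathcal B$ and $\Omega$ give the same bound. The running time is then polynomial in $L$ for fixed $N$ and $\lambda$.

### B. More Endmembers Than Bands

We now drop A2).

**Theorem 3 (Three Bands Suffice):** Assume A1), A3), and A4), with $M\ge3$ and $N\ge M+1$. Suppose that

(i) no endmember lies in the convex hull of the others; and

(ii) for every vertex $\mathbf v$ of $Q$, the vector $\bar{\mathbf A}\mathbf v$ and any $M$ columns of $\bar{\mathbf A}$ are linearly independent.

Then the endmembers are exactly the vanishing points of the two-dimensional faces of the convex hull of the support of $\mathbf A\mathbf s$. Among models satisfying these assumptions, the distribution of $\mathbf x$ therefore determines $N$ and the endmembers.

Condition (ii) holds for almost every $\mathbf A$, since it excludes the zeros of finitely many nonzero polynomials.

*Proof:* The noise is removed as in Theorem 1. The convex hull is a cross section of the full-dimensional pointed cone $\bar{\mathbf A}\mathcal K\subset\mathbb R^{M+1}$.

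Consider a nonzero proper face, with supporting form $p$. It is generated by the image of the face of $Q$ whose free coordinates are $I=\{i:p(\bar{\mathbf a}_i)=0\}$. By (ii), $|I|\le M-1$, and the face is the cone over an $|I|$-dimensional parallelepiped with edge directions $\bar{\mathbf a}_i$, $i\in I$. Every three-dimensional face is thus quadrilateral, and its vanishing lines are spanned by columns of $\bar{\mathbf A}$.

Conversely, fix $i$. By (i) and A4), neither $\bar{\mathbf a}_i$ nor $-\bar{\mathbf a}_i$ lies in the cone. The projection of the cone along $\bar{\mathbf a}_i$ is therefore pointed and $M$-dimensional. A facet of this projection gives a supporting form with $i\in I$ and $|I|=M-1\ge2$. The corresponding face contains a quadrilateral face with vanishing line $\mathbb R\bar{\mathbf a}_i$. ■

## VI. Limits of the Results

*Few endmembers.* Theorem 1 is false for $N=2$. If both amounts are uniform on $\{1,2\}$, then $s_1$ takes the values $1/3,1/2,2/3$ with probabilities $1/4,1/2,1/4$. Replacing $\{1,2\}$ by $\{1,3\}$ gives an affine image of this distribution, so different endmembers produce the same data. We have not settled $N=3,4$ in general. Theorem 3 covers $N=4$ among models satisfying A4).

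*Constant amounts.* These must be excluded. If $z_N\equiv1$, moving a fraction of $z_N$ into $z_1$ preserves both independence and the sum, and it changes the endmembers.

*Unbounded amounts.* Lemma 6 does not hold without A4). Let the amounts be i.i.d. gamma variables, and replace $z_1$ by $z_1+\varepsilon(z_2+\dots+z_N)$. Property P2) survives, because the direction of such a gamma vector is independent of its sum. This is why the proof of Theorem 1 also needs the data cone.

*Selected pixels.* Discarding pixels according to their purity, as in the simulations of [1], generally destroys A1). Our results do not cover such selection.

## VII. Conclusion

Dividing independent amounts by their sum makes the abundances dependent, but it leaves enough structure for unmixing. For $N\ge5$ affinely independent endmembers, this structure determines the endmembers without any purity condition or parametric prior, even in Gaussian noise of unknown covariance. For amounts bounded away from zero and infinity, it also gives the parametric rate from noise-free pixels when $N\ge5$, and identifiability from three bands under the conditions of Theorem 3.

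The results are theoretical, and no numerical experiments are reported. The constant in Theorem 2 comes from a compactness argument. Its dependence on $N$, rates in the presence of noise, and an algorithm polynomial in $N$ remain open.
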